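\documentclass[11pt]{amsart}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}

\title[Rigidity of Current-Point Lyapunov Functions]{Rigidity of Current-Point Lyapunov Functions for Nonquadratic Barzilai--Borwein Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

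\begin{abstract}
Yang and Yuan showed that the Barzilai--Borwein (BB) method on a strongly convex quadratic decreases an explicit function of the current point. We determine how far this extends beyond quadratics, near a minimizer whose Hessian has simple eigenvalues $0<a=\lambda_1<\dots<\lambda_d=b$, $d\ge2$. By a Lyapunov function we mean a continuous function of the current point that does not increase at any BB step after an arbitrary warm-up gradient step. If the objective is real analytic and $2a$ is not an eigenvalue, then a Lyapunov function that is constant on no open set exists exactly when the gradient field is tangent to a proper affine subspace through the minimizer containing all eigendirections with $\lambda_i>2a$. For analytic objectives, the function of Yang and Yuan itself survives exactly when both endpoint hyperplanes are invariant. If the objective is smooth, $b>2a$, and $2d-1$ specified third derivatives are nonzero, then every Lyapunov function is constant near the minimizer. The derivative condition is generic, and the constant $2$ cannot be lowered. Under the same hypotheses, a continuous function that is monotone only after a fixed number of steps is still constant on open sets arbitrarily close to the minimizer. The results hold for both BB rules.
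\end{abstract}

\maketitle

\section{Introduction}

Consider the minimization of a $C^\infty$ function $f$ of $d\ge2$ variables near a stationary point $x_*$. We assume throughout that the Hessian at $x_*$ is positive definite with simple eigenvalues. After a rigid motion, $x_*=0$ and
\begin{equation}\label{eq:setting}
  g(x):=\nabla f(x)=Hx+N(x),
  \qquad H=\diag(\lambda_1,\dots,\lambda_d),
  \qquad N(x)=O(\norm{x}^2),
\end{equation}
where $0<a:=\lambda_1<\dots<\lambda_d=:b$. Subscripts on vectors denote coordinates, $x^{(k)}$ is the $k$th iterate, and $f_{ijl}:=\partial_i\partial_j\partial_l f(0)$.

The Barzilai--Borwein method \cite{BB} can increase both $f$ and $\norm g$. For quadratic $f$, Yang and Yuan \cite{YY} found that the endpoint function
\begin{equation}\label{eq:fbar}
  \overline f(x):=|g_1(x)|^{\frac{2b}{a+b}}\,|g_d(x)|^{\frac{2a}{a+b}}
\end{equation}
nevertheless satisfies
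\[
  \overline f(x^{(k+1)})\le c_{a,b}^{\,2}\,\overline f(x^{(k)}),
  \qquad c_{a,b}:=\frac{b-a}{b+a},
\]
after any warm-up step that preserves both endpoint components. They leave nonlinear extensions open. The convergence factor $c_{a,b}$ does carry over locally to nonquadratic objectives \cite{YYsharp}, which suggests the following question.

\begin{quote}
For which objectives can $\overline f$ be corrected, or replaced by another function of the current point, so that monotonicity holds near the minimizer?
\end{quote}

We use the warm-up convention of \cite{YY}. A trajectory starts at an arbitrary point $x^{(-1)}$ and reaches $x^{(0)}$ by a gradient step of arbitrary positive length. All later steps follow one fixed rule, BB1 or BB2, and the trajectory stops if it reaches $0$. Let $U$ be an open ball about $0$, as small as one wishes, on which $\nabla^2f\succ0$. A continuous function $V:U\to\R$ is a \emph{Lyapunov function} if, for every trajectory and every $k\ge0$,
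\begin{equation}\label{eq:lyapunov}
  V(x^{(k+1)})\le V(x^{(k)})
  \qquad\text{whenever }x^{(-1)},\dots,x^{(k+1)}\in U.
\end{equation}
By continuity, nothing changes if a nowhere dense set of warm-up data is excluded. We call $V$ \emph{nondegenerate} if it is constant on no nonempty open set. We do not require positivity, homogeneity, differentiability, or strict decrease.

For $I\subseteq\{1,\dots,d\}$, let $E_I$ be the span of the coordinate vectors $e_i$, $i\in I$, with $E_\varnothing=\{0\}$. We call $E_I$ an \emph{invariant face} if $g(x)\in E_I$ for all small $x\in E_I$. For a quadratic, every face is invariant. Our first result shows that the existence of a Lyapunov function depends on this property. If $f$ is real analytic and $2a\notin\spec(H)$, then
\begin{equation}\label{eq:intro-criterion}
  \boxed{\;
  \begin{gathered}
  \text{a nondegenerate Lyapunov function exists}\\
  \Longleftrightarrow\quad
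  \text{some invariant face }E_I\ne\R^d\text{ contains every }e_i\text{ with }\lambda_i>2a
  \end{gathered}\;}
\end{equation}
(Theorem~\ref{thm:classification}). For analytic $f$, the function \eqref{eq:fbar} is a Lyapunov function exactly when the hyperplanes $x_1=0$ and $x_d=0$ are both invariant. If they are not, no smooth higher-order correction of its two factors restores monotonicity (Corollary~\ref{cor:endpoint}).

For a generic objective with $b>2a$, the failure is complete. Suppose that $f$ is smooth and
\begin{equation}\label{eq:generic}
  b>2a,
  \qquad f_{jjj}\ne0\quad(1\le j\le d),
  \qquad f_{jdd}\ne0\quad(1\le j<d).
\end{equation}
Then \emph{every Lyapunov function is constant in a neighborhood of the minimizer} (Theorem~\ref{thm:constant}). Simple spectrum and \eqref{eq:generic} hold for an open, dense, full-measure set of pairs $(\nabla^2f(0),\nabla^3f(0))$ among those with condition number above $2$. For $b<2a$, in contrast, $\norm{x}^2$ is always a Lyapunov function. Under \eqref{eq:generic}, no nondegenerate continuous function exists even if \eqref{eq:lyapunov} is required only for $k\ge K$, with $K$ arbitrarily large (Theorem~\ref{thm:burnin}).

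The proofs study the set on which $V$ takes its minimum. By choosing the preceding point, we can make the next reciprocal BB step equal to almost any number in $(a,b)$. The minimum set is therefore invariant under a continuum of gradient maps, and it contains their unstable manifolds. A curved analytic manifold through $0$ cannot be invariant under all these maps, because a gradient step is affine in its length.

Convergence of BB on quadratics is due to Raydan \cite{Raydan}, and $R$-linear convergence to Dai and Liao \cite{DaiLiao}. Burdakov, Dai, and Huang \cite{BDH} gave a strongly convex objective on which BB cycles. Their obstruction is global, whereas ours occurs in arbitrarily small neighborhoods of the minimizer, where the method converges. Several of our tools are classical. Treating the step length as a control and studying the interior of reachable sets comes from control theory \cite{JS}. The equation for the preceding point resembles the trust-region equation, including its hard case \cite{MS}. We also use Koenigs' linearizing limit \cite{Koenigs} and the logarithmic recurrence of planar BB dynamics \cite{BB,Dai}. The coefficients $f_{jdd}$ transfer an oscillation along the top eigenvector to the other coordinates, as in the analysis of gradient descent at the edge of stability \cite{DNL}.

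Section~\ref{sec:dynamics} constructs preceding points, and Section~\ref{sec:minimum} describes the minimum set. Sections~\ref{sec:faces}--\ref{sec:burnin} prove the three theorems. Section~\ref{sec:examples} compares four objectives with the same Hessian.

\section{Post-warm-up nonlinear BB dynamics}\label{sec:dynamics}

For $\tau>0$, put
\[
  G_\tau(x):=x-\tau^{-1}g(x).
\]
For distinct points $x,y$ near $0$, let $s:=y-x$ and $A:=\int_0^1\nabla^2f(x+ts)\,dt$, so that $g(y)-g(x)=As$. The reciprocal BB step is
\[
  T(y,x):=\frac{s^{\mathsf T}As}{s^{\mathsf T}s}\quad\text{(BB1)},
  \qquad
  T(y,x):=\frac{s^{\mathsf T}A^2s}{s^{\mathsf T}As}\quad\text{(BB2)}.
\]
Thus $x^{(k+1)}=G_{\tau_k}(x^{(k)})$ with $\tau_k=T(x^{(k-1)},x^{(k)})$ for $k\ge0$. Replacing $A$ by $H$ gives
\[
  T_0(s):=\frac{\sum_l\psi_l\lambda_ls_l^2}{\sum_l\psi_ls_l^2}\in[a,b],
\]
where $\psi_l=1$ for BB1 and $\psi_l=\lambda_l$ for BB2.

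\begin{lemma}\label{lem:quotient}
Let $\ell:=\norm x+\norm y$ be small. Then
\begin{equation}\label{eq:T-first}
  T(y,x)=T_0(s)+O(\ell).
\end{equation}
If $s_j\ne0$ and $\theta:=\norm{s-s_je_j}/|s_j|$, then $T_0(s)=\lambda_j+O(\theta^2)$ and
\begin{equation}\label{eq:T-second}
  T(y,x)=T_0(s)+\frac12\sum_lf_{jjl}\,(x_l+y_l)+O(\ell\theta+\ell^2).
\end{equation}
\end{lemma}

\begin{proof}
Both quotients are smooth functions of $(A,s/\norm s)$, and $A-H=O(\ell)$. This gives \eqref{eq:T-first}. The estimate for $T_0$ follows from its definition. For either rule, the derivative with respect to $A$ at $(H,\pm e_j)$ sends a symmetric matrix to its $(j,j)$ entry. At $(H,s/\norm s)$ this derivative changes by $O(\theta)$. Since $A_{jj}-\lambda_j=\frac12\sum_lf_{jjl}(x_l+y_l)+O(\ell^2)$, we obtain \eqref{eq:T-second}.
\end{proof}

Call $y\ne x$ a \emph{predecessor} of $x$ if $G_\sigma(y)=x$ for some $\sigma>0$. With $s=y-x$, this means $\sigma s=g(y)$, that is,
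\begin{equation}\label{eq:predecessor}
  (\sigma-\lambda_l)s_l=\lambda_lx_l+N_l(y)
  \qquad(1\le l\le d).
\end{equation}
If also $x\ne0$ and $T(y,x)=\tau$, then $y,x,G_\tau(x)$ are the first three points of a trajectory. Set
\[
  \cJ:=(a,b)\setminus\spec(H).
\]
The radius in the next lemma is uniform over all directions, including those in the coordinate hyperplanes.

\begin{lemma}\label{lem:realization}
For every compact $J\subset\cJ$ there are $C,r>0$ with the following property. If $0<\norm x\le r$ and $\tau\in J$, then $x$ has a predecessor $y$ with $\norm y\le C\norm x$ and $T(y,x)=\tau$.
\end{lemma}

\begin{proof}
Write $x=\eps\xi$ with $\norm\xi=1$, and $y=\eps(\xi+v)$. Divide \eqref{eq:predecessor} by $\eps$, and write $T=\tau$ as $v^{\mathsf T}(A-\tau\Id)v=0$ for BB1 or $v^{\mathsf T}A(A-\tau\Id)v=0$ for BB2. These $d+1$ equations for $(v,\sigma)$ extend smoothly to $\eps=0$, where they read
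\begin{equation}\label{eq:linear-system}
  (\sigma-\lambda_l)v_l=\lambda_l\xi_l\quad(1\le l\le d),
  \qquad
  \sum_l\psi_l(\lambda_l-\tau)v_l^2=0.
\end{equation}
Fix a unit vector $\xi$ and $\tau\in J$. By compactness, it suffices to find bounded solutions with $v\ne0$ and $\sigma>0$ for all parameters near $(0,\xi,\tau)$.

Let $\lambda_i<\tau<\lambda_{i+1}$, and define
\[
  \phi(\sigma):=\sum_{l:\,\xi_l\ne0}
  \frac{\psi_l(\lambda_l-\tau)\lambda_l^2\xi_l^2}{(\sigma-\lambda_l)^2}.
\]
Every summand has positive derivative at each point of $[\lambda_i,\lambda_{i+1}]$ that is not a pole. Suppose first that $\phi$ has a zero in $(\lambda_i,\lambda_{i+1})$. This zero gives a solution of \eqref{eq:linear-system}. Its Jacobian is nonsingular, since $\sigma\Id-H$ is invertible and the Schur complement is $\phi'(\sigma)>0$. The implicit function theorem applies.

Otherwise $\phi$ has one sign on this interval. Put $j:=i$ if the sign is positive and $j:=i+1$ if it is negative. Then $\xi_j=0$, because a pole at $\lambda_j$ would have the opposite sign. Hence there is $t_0\ge0$ with
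\[
  \phi(\lambda_j)=\psi_j(\tau-\lambda_j)t_0^2.
\]
Omit the $j$th equation and regard $v_j=t$ as another parameter. At $t=t_0$, the remaining $d$ equations have a solution with $\sigma=\lambda_j$, and their Jacobian is nonsingular because $\phi'(\lambda_j)>0$. They therefore have a smooth solution for $t$ near $t_0$ and parameters near $(0,\xi,\tau)$. At $(0,\xi,\tau)$ it satisfies
\[
  \phi(\sigma(t))-\phi(\lambda_j)=\psi_j(\tau-\lambda_j)(t^2-t_0^2).
\]
The residual $(\sigma(t)-\lambda_j)t$ of the omitted equation thus has the sign of $(\tau-\lambda_j)\,t\,(t^2-t_0^2)$. This changes sign at $t_0$, whether $t_0>0$ or $t_0=0$. Opposite signs at two fixed nearby values of $t$ persist for nearby parameters, so the intermediate value theorem solves the omitted equation.

In both cases $\sigma$ is close to $[a,b]$, and $v_l\ne0$ for each $l$ in the support of the fixed vector $\xi$.
\end{proof}

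We also need predecessors for which $\sigma$ is close to a prescribed eigenvalue. Let $\delta$ be half the minimum of $a$ and the gaps $\lambda_{i+1}-\lambda_i$.

\begin{lemma}\label{lem:branch}
There is $R>0$ such that, for each $j$ and all $(x,t)$ with
\begin{equation}\label{eq:branch-domain}
  \norm x<R,\qquad |t|<R,\qquad |x_j|+\norm x^2<R|t|,
\end{equation}
the system \eqref{eq:predecessor} has a solution, continuous in $(x,t)$, with
\[
  s_j=t,\qquad |\sigma-\lambda_j|\le\delta,
  \qquad \norm{s-te_j}=O(\norm x+t^2).
\]
\end{lemma}

\begin{proof}
Put $s':=(s_l)_{l\ne j}$ and $y:=x+te_j+s'$. We seek a fixed point of
\[
  s'\longmapsto
  \left(\frac{\lambda_lx_l+N_l(y)}{\sigma-\lambda_l}\right)_{l\ne j},
  \qquad\text{where }\sigma:=\lambda_j+\frac{\lambda_jx_j+N_j(y)}t.
\]
Let $\norm{N(y)}\le C_N\norm y^2$ near $0$, put $C_0:=(b+1+8C_N)/\delta$, and consider the ball $\norm{s'}\le C_0(\norm x+t^2)$. For small $R$ we have $\norm y\le(1+C_0)\norm x+2|t|$ on this ball, and hence
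\[
  \norm{N(y)}\le2C_N(1+C_0)^2\norm x^2+8C_Nt^2.
\]
By \eqref{eq:branch-domain}, $|\sigma-\lambda_j|=O(R)$. For small $R$ all denominators $\sigma-\lambda_l$ thus have modulus at least $\delta$, and the ball is mapped into itself. Since $DN(y)=O(\norm x+|t|)$, the Lipschitz constant of the map is
\[
  O\left((\norm x+|t|)\Bigl(1+\frac{\norm x+t^2}{|t|}\Bigr)\right)=O(R).
\]
The contraction principle gives the solution and its continuity.
\end{proof}

We call this family \emph{branch $j$} at $x$. On it,
\begin{equation}\label{eq:branch-y}
  y_j=x_j+t,
  \qquad
  y_l=\frac{\sigma x_l+N_l(y)}{\sigma-\lambda_l}\quad(l\ne j).
\end{equation}

\section{The minimum set of a Lyapunov function}\label{sec:minimum}

For a list $\bw=(w_1,\dots,w_m)$ of positive reciprocal steps, put
\[
  G_\bw:=G_{w_m}\circ\dots\circ G_{w_1},
  \qquad
  \pi_\bw(\lambda):=\prod_{k=1}^m\Bigl(1-\frac{\lambda}{w_k}\Bigr).
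\]
The map $(\eps,\xi,\bw)\mapsto G_\bw(\eps\xi)/\eps$ extends smoothly to $\eps=0$. Hence, if $\eps_n\downarrow0$ and $z^{(n)}/\eps_n\to\xi$, then
\begin{equation}\label{eq:scaling}
  \eps_n^{-1}G_\bw(z^{(n)})\longrightarrow\pi_\bw(H)\xi
  \qquad\text{in }C^1\text{ on compact sets of lists }\bw.
\end{equation}

\begin{lemma}\label{lem:koenigs}
There are $\bw\in\cJ^{2d-2}$ and $\beta\in(0,1)$ such that $F:=G_\bw$ satisfies $DF(0)=\beta\Id$. Near $0$, the limit
\[
  h(x):=\lim_{n\to\infty}\beta^{-n}F^n(x)
\]
exists and equals $x+Q(x)+O(\norm x^3)$ for a homogeneous quadratic map $Q$. If $f$ is real analytic, so is $h$.
\end{lemma}

\begin{proof}
The polynomial of degree at most $d-1$ with values $(-1)^i$ at $\lambda_i$ has exactly one root in each gap $(\lambda_i,\lambda_{i+1})$. List each root twice. Then $\pi_\bw$ is a multiple of the square of this polynomial, so it has the same value $\beta$ at all eigenvalues. Evaluation at $a$ shows that $0<\beta<1$.

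Choose $\beta_1>\beta$ with $\beta_1^2<\beta$. Near $0$ we have $\norm{F^n(x)}\le\beta_1^n\norm x$, so
\[
  \beta^{-n-1}F^{n+1}(x)-\beta^{-n}F^n(x)
  =\beta^{-n-1}(F-\beta\Id)(F^n(x))
  =O\bigl((\beta_1^2/\beta)^n\norm x^2\bigr).
\]
Thus the limit exists, and $F^n(x)=\beta^n(x+O(\norm x^2))$ uniformly in $n$. If $Q_F$ is the quadratic part of $F$, the displayed difference is consequently $\beta^{n-1}Q_F(x)+O(\beta^n\norm x^3)$. Summation gives the expansion of $h$. For analytic $f$, the convergence is uniform on a complex ball.
\end{proof}

We use the strong unstable manifold theorem \cite{HPS} in the following form. Let $\tau\in\cJ$, so that $G_\tau$ is a local diffeomorphism with multipliers $\mu_i:=1-\lambda_i/\tau$. Suppose that $I\ne\varnothing$ and
\begin{equation}\label{eq:gap}
  |\mu_i|>1\quad(i\in I),
  \qquad
  |\mu_i|>|\mu_j|\quad(i\in I,\ j\notin I).
\end{equation}
Then there is a smooth manifold $W(\tau,I)$ through $0$, tangent to $E_I$, which $G_\tau^{-1}$ locally maps into itself and contracts toward $0$.

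Given a Lyapunov function $V$, define
\[
  Z:=\{x\in U:V(x)\le V(0)\}.
\]
Let $\cC$ be the tangent cone of $Z$ at $0$, that is, the set of limits of sequences $z^{(n)}/\eps_n$ with $z^{(n)}\in Z$ and $\eps_n\downarrow0$.

\begin{lemma}\label{lem:minimum}
For every Lyapunov function $V$, the following hold.
\begin{enumerate}
\item[(a)] $V\ge V(0)$ near $0$. In particular, $V=V(0)$ on $Z$ near $0$.
\item[(b)] For every compact set of lists $\bw\in\cJ^m$, all points $G_\bw(z)$ belong to $Z$ once $z\in Z$ is small enough. In particular, $\pi_\bw(H)\cC\subseteq\cC$.
\item[(c)] $h(z)\in\cC$ for all small $z\in Z$.
\item[(d)] Near $0$, each manifold $W(\tau,I)$ is contained in $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:realization} and \eqref{eq:lyapunov} with $k=0$ give
\begin{equation}\label{eq:common}
  V(G_\tau(x))\le V(x)
\end{equation}
for all small $x$, uniformly for $\tau$ in a compact subset of $\cJ$. This and \eqref{eq:scaling} prove (b). For $\tau\in\cJ$ with $\tau>b/2$, the map $G_\tau$ is a contraction near $0$. Iterating \eqref{eq:common} and using continuity proves (a). Since $F$ is also a contraction, (b) gives $F^n(z)\in Z$ for all $n$, which proves (c). Finally, a small point $x\in W(\tau,I)$ satisfies $V(x)\le V(G_\tau^{-n}(x))\to V(0)$.
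\end{proof}

\section{Why an invariant face is necessary}\label{sec:faces}

The support of a vector is the set of indices of its nonzero coordinates. The following proposition is the rigidity step.

\begin{proposition}\label{prop:flat}
Let $f$ be real analytic and let $V$ be a Lyapunov function. Suppose that $I\ne\varnothing$ is maximal under inclusion among the supports of vectors in $\cC$. Then $E_I$ is an invariant face, and $Z$ contains nonempty relatively open subsets of $E_I$ arbitrarily close to $0$.
\end{proposition}

\begin{proof}
Let $P$ be the orthogonal projector onto $E_I$, and put $P^\perp:=\Id-P$. Near $0$, the set $S:=h^{-1}(E_I)$ is the graph of an analytic map $\gamma:E_I\to E_I^\perp$ with $\gamma(u)=O(\norm u^2)$.

Choose $z^{(n)}\in Z$ and $\eps_n\downarrow0$ such that $z^{(n)}/\eps_n$ tends to a vector $\xi$ with support $I$. Fix a compact set of lists $\bw$ with entries in $\cJ$. For large $n$, Lemma~\ref{lem:minimum}(b),(c) puts all the vectors $h(G_\bw(z^{(n)}))$ in $\cC$. By \eqref{eq:scaling}, their coordinates in $I$ are nonzero. Maximality forces their other coordinates to vanish. Hence
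\begin{equation}\label{eq:in-S}
  G_\bw(z^{(n)})\in Z\cap S
\end{equation}
for all these lists and all large $n$.

Take $m:=|I|$ and a list in $\cJ^m$ with distinct entries. We have
\[
  \frac{\partial}{\partial w_k}\bigl(\pi_\bw(\lambda_i)\xi_i\bigr)
  =\frac{\lambda_i\pi_\bw(\lambda_i)\xi_i}{w_k}\cdot\frac1{w_k-\lambda_i}
  \qquad(i\in I,\ 1\le k\le m).
\]
Up to nonzero row and column factors this is a Cauchy matrix, so it is nonsingular. For large $n$, the image of a neighborhood of this list under $\bw\mapsto PG_\bw(z^{(n)})$ therefore contains a nonempty open set $O_n\subset E_I$, which lies within $O(\eps_n)$ of $0$. By \eqref{eq:in-S}, the graph of $\gamma$ over $O_n$ lies in $Z$.

Now append one more entry $1/\alpha$, ranging over a nontrivial compact interval in $\cJ$. For large $n$, \eqref{eq:in-S} gives
\begin{equation}\label{eq:graph}
  \gamma\bigl(u-\alpha Pg(u+\gamma(u))\bigr)
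  =\gamma(u)-\alpha P^\perp g(u+\gamma(u))
\end{equation}
for $u\in O_n$. Both sides are analytic in $u$ on a fixed ball about $0$, and this ball contains $O_n$ for large $n$. Thus \eqref{eq:graph} holds on the whole ball, for an interval of values of $\alpha$.

Suppose that $\gamma\not\equiv0$, and let $\gamma^{[k]}$, $k\ge2$, be its lowest nonzero homogeneous part. The part of degree $k$ in $u$ on the left of \eqref{eq:graph} is $\gamma^{[k]}(u-\alpha Hu)$. Its coefficient of $\alpha^k$ is $\gamma^{[k]}(-Hu)$, which is not identically zero because $H$ is invertible on $E_I$. The right side is affine in $\alpha$, a contradiction. Hence $\gamma=0$. Now \eqref{eq:graph} gives $P^\perp g(u)=0$, and $O_n\subset Z$.
\end{proof}

The converse direction needs no analyticity.

\begin{lemma}\label{lem:distance}
Suppose that $E_I\ne\R^d$ is an invariant face and that $\lambda_j<2a$ for all $j\notin I$. Then $V(x):=\sum_{j\notin I}x_j^2$ is a nondegenerate Lyapunov function on a small ball, and $V(x^{(k+1)})\le\rho V(x^{(k)})$ there for some fixed $\rho<1$.
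\end{lemma}

\begin{proof}
Let $r$ be the radius of the ball. Since $P^\perp N$ vanishes on $E_I$, we have $\norm{P^\perp N(x)}=O(r)\norm{P^\perp x}$. By \eqref{eq:T-first}, $\tau_k$ is within $O(r)$ of $[a,b]$. Therefore
\[
  \norm{P^\perp x^{(k+1)}}
  \le\Bigl(\max_{j\notin I}\max\Bigl\{\frac{\lambda_j}a-1,\,1-\frac{\lambda_j}b\Bigr\}+O(r)\Bigr)
  \norm{P^\perp x^{(k)}}.
\]
The maximum is smaller than $1$.
\end{proof}

With $I=\varnothing$, this shows that $\norm x^2$ is a Lyapunov function whenever $b<2a$.

\begin{theorem}\label{thm:classification}
Let $f$ be real analytic with simple Hessian spectrum as in \eqref{eq:setting}, and assume that $2a\notin\spec(H)$. For either BB rule, a nondegenerate Lyapunov function exists on some ball about $0$ if and only if some invariant face $E_I\ne\R^d$ contains every $e_i$ with $\lambda_i>2a$. In that case, the squared distance to $E_I$ is such a function and contracts by a fixed factor at every BB step in a small ball.
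\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:distance}. For necessity, put $I_+:=\{i:\lambda_i>2a\}$. If $I_+$ is empty, take $I=\varnothing$. Otherwise, \eqref{eq:gap} holds for $I_+$ when $\tau$ is slightly larger than $a$. Lemma~\ref{lem:minimum}(d) then gives $E_{I_+}\subseteq\cC$. Choose a maximal support $I\supseteq I_+$. By Proposition~\ref{prop:flat}, $E_I$ is invariant. If $E_I=\R^d$, the same proposition and Lemma~\ref{lem:minimum}(a) make $V$ constant on a nonempty open set.
\end{proof}

The criterion can be read from the Taylor series of $f$. The face $E_I$ is invariant exactly when the series has no monomial $x_j\prod_{i\in I}x_i^{k_i}$ with $j\notin I$. One starts from $I_+$, repeatedly adds an index $j$ for which such a monomial occurs, and checks whether any index is left over.

\begin{corollary}\label{cor:endpoint}
Let $f$ be real analytic as in \eqref{eq:setting}, with any ratio $b/a>1$. The following are equivalent.
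\begin{enumerate}
\item[(a)] The function $\overline f$ in \eqref{eq:fbar} is a Lyapunov function on some ball about $0$.
\item[(b)] Some function $|\Phi_1|^p|\Phi_d|^q$ is a Lyapunov function, where $p,q>0$ and the $\Phi_i$ are $C^1$ functions with $\Phi_i(0)=0$ and $\nabla\Phi_i(0)=\lambda_ie_i$.
\item[(c)] The hyperplanes $x_1=0$ and $x_d=0$ are invariant faces.
\end{enumerate}
When they hold, $\overline f(x^{(k+1)})\le(c_{a,b}^{\,2}+o(1))\overline f(x^{(k)})$ as the radius of the ball tends to zero.
\end{corollary}

\begin{proof}
Statement (a) is a special case of (b). Under (b), $Z$ is the union of two $C^1$ hypersurfaces, and $\cC$ is the union of the two hyperplanes. Proposition~\ref{prop:flat} gives (c).

Under (c), we have $g_i(x)=(\lambda_i+O(\norm x))x_i$ for $i\in\{1,d\}$. On a ball of radius $r$ it follows that
\[
  |g_i(x^{(k+1)})|\le\bigl(|1-\lambda_i/\tau_k|+O(r)\bigr)|g_i(x^{(k)})|,
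\]
and $\tau_k$ is within $O(r)$ of $[a,b]$. The endpoint inequality \cite[Lemma~3.1]{YY} states that
\[
  (1-a/\tau)^{\frac b{a+b}}(b/\tau-1)^{\frac a{a+b}}\le c_{a,b}
  \qquad(a\le\tau\le b).
\]
Uniform continuity now gives the asserted contraction, and hence (a).
\end{proof}

\section{Only constants remain for a generic objective}\label{sec:generic}

We return to smooth $f$ and assume \eqref{eq:generic}. For $\tau\in\cJ$ with $\tau<b/2$, the multipliers satisfy $\mu_d<-1$ and $\mu_d<\mu_j<1$ for $j<d$. The curve $W_\tau:=W(\tau,\{d\})$ is therefore defined. On it,
\begin{equation}\label{eq:curve}
  x_j=\omega_j(\tau)x_d^2+O(|x_d|^3),
  \qquad
  \omega_j(\tau)=-\frac{f_{jdd}}{2(b^2/\tau-2b+\lambda_j)}
  \qquad(j<d).
\end{equation}
Indeed, invariance under $G_\tau$ gives $\omega_j\mu_d^2=\mu_j\omega_j-f_{jdd}/(2\tau)$. Each $\omega_j$ is nonzero and strictly monotone in $\tau$.

\begin{theorem}\label{thm:constant}
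Let $f$ be smooth with simple Hessian spectrum as in \eqref{eq:setting}, and assume \eqref{eq:generic}. For either BB rule, every Lyapunov function is constant in a neighborhood of $0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:minimum}(a), it suffices to show that $Z$ is a neighborhood of $0$. We find a point of $Z$ from which $d$ steps lead to any sufficiently small target, and we realize each step as a BB step.

\emph{Step 1: a direction of full support.} For $x\in W_\tau$, Lemma~\ref{lem:koenigs} and \eqref{eq:curve} give
\[
  h_j(x)=\bigl(\omega_j(\tau)+Q_j(e_d)\bigr)x_d^2+O(|x_d|^3)\quad(j<d),
  \qquad h_d(x)=x_d+O(x_d^2).
\]
The $d-1$ coefficients are nonzero for all but finitely many $\tau$. By Lemma~\ref{lem:minimum}(c),(d), the cone $\cC$ contains a vector $\xi$ of full support. Multiplication by $\Id-H/\tau$ preserves $\cC$ and full support, and reverses the sign of $\xi_d$. We may therefore assume that
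\begin{equation}\label{eq:sign}
  (-1)^{d-1}f_{ddd}\,\xi_d<0.
\end{equation}
Choose $z^{(n)}\in Z$ and $\eps=\eps_n\downarrow0$ with $z^{(n)}/\eps\to\xi$.

\emph{Step 2: finite termination.} The map $\bw\mapsto\pi_\bw(H)\xi$ vanishes at $\bw=(\lambda_1,\dots,\lambda_d)$ and has a nonsingular diagonal Jacobian there. By \eqref{eq:scaling}, there are lists $\bw^{(n)}\to(\lambda_1,\dots,\lambda_d)$ at which $\bw\mapsto G_\bw(z^{(n)})$ vanishes and has a nonsingular Jacobian. Suppress $n$, write $\bw^{(n)}=(w_1,\dots,w_d)$, and let $X^j$ be the point to which the $j$th step is applied. Then $X^j/\eps$ converges to a vector with support $\{j,\dots,d\}$. By \eqref{eq:sign}, $f_{ddd}X^d_d<0$ for large $n$.

Call a pair $(x,\tau)$ \emph{bracketed} if some branch of Lemma~\ref{lem:branch} has a compact parameter interval on which $y\in U$ and at whose ends $T(y,x)-\tau$ has strictly opposite signs. This is an open condition on $(x,\tau)$. If a bracketed pair satisfies $x\ne0$ and $x,G_\tau(x)\in U$, then the intermediate value theorem and \eqref{eq:lyapunov} give $V(G_\tau(x))\le V(x)$. We claim that all pairs $(X^j,w_j)$ are bracketed for large $n$.

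\emph{Step 3: the pairs with $j<d$.} Put $x:=X^j$. Use branch $j$ with $f_{jjj}t<0$ and $L\eps\le|t|\le R'$. Here $L$ is a large constant and $R'$ is a small one, so that \eqref{eq:branch-domain} holds and $y\in U$ for large $n$.

At $|t|=L\eps$, the equations \eqref{eq:predecessor} show that $s/\eps$ converges to a vector with support $\{j,\dots,d\}$. By \eqref{eq:T-first}, $T(y,x)$ tends to a number larger than $\lambda_j$. At $|t|=R'$, we have $\norm{s-te_j}=O(t^2)$ as soon as $\norm x\le t^2$. Lemma~\ref{lem:quotient} then gives
\[
  T(y,x)=\lambda_j+\tfrac12f_{jjj}t+O(t^2)\le\lambda_j-\tfrac14|f_{jjj}|R'.
\]
Since $w_j\to\lambda_j$, the pair is bracketed.

\emph{Step 4: the last pair.} Put $x:=X^d$, so that $x_d/\eps$ has a nonzero limit. The identity $G_{w_d}(x)=0$ reads $(w_d-\lambda_l)x_l=N_l(x)$. Hence
\[
  x_l=O(\eps^2)\quad(l<d),
  \qquad
  w_d=b+\tfrac12f_{ddd}x_d+O(\eps^2).
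\]
Use branch $1$ with $\eps^{7/4}\le t\le\eps$. By \eqref{eq:predecessor}, we have $\sigma=a+O(\eps^{1/4})$, $s_l=O(\eps^2)$ for $1<l<d$, and
\[
  s_d=-\frac b{b-a}x_d+o(\eps),
  \qquad
  y_d=-\frac a{b-a}x_d+o(\eps).
\]
At $t=\eps$, the vector $s/\eps$ has a limit with support $\{1,d\}$. Thus $T(y,x)$ tends to a number smaller than $b$, and $T(y,x)<w_d$ for large $n$. At $t=\eps^{7/4}$, apply Lemma~\ref{lem:quotient} with index $d$ and $\theta=O(\eps^{3/4})$. It gives
\[
  T(y,x)-w_d=\tfrac12f_{ddd}y_d+O(\eps^{3/2})
  =-\frac{a}{2(b-a)}f_{ddd}x_d+o(\eps)>0.
\]
This proves the claim.

Fix a large $n$. For every list $\bw$ close to $\bw^{(n)}$, all $d$ pairs remain bracketed, and therefore
\[
  V(G_\bw(z^{(n)}))\le V(z^{(n)})\le V(0).
\]
By Step 2 and the inverse function theorem, these points $G_\bw(z^{(n)})$ cover a neighborhood of $0$.
\end{proof}

\section{Discarding finitely many steps}\label{sec:burnin}

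The proofs so far use \eqref{eq:lyapunov} at $k=0$. To treat a function that becomes monotone only later, we must give a point an arbitrarily long BB history inside $U$. We do this in the parabolic regions
\[
  \Pi_M:=\{x:x_d\ne0,\ |x_l|\le Mx_d^2\text{ for }l<d\}.
\]

The sizes of the earlier iterates are governed by the planar BB recurrence, run backward. Put $\eta_1:=0$, $\eta_2:=1/3$, $p_1=q_1:=1$, and
\begin{gather*}
  2\eta_{n+2}=\eta_{n+1}-\eta_n,\\
  p_{n+1}:=p_n-2\max\{\eta_{n+2},0\},
  \qquad
  q_{n+1}:=q_n-2\max\{-\eta_{n+2},0\}.
\end{gather*}
Then $q_n-p_n=\eta_n$. Write $m_n:=\min\{p_n,q_n\}$.

\begin{lemma}\label{lem:exponents}
For every $n\ge2$,
\begin{equation}\label{eq:exponents}
  \eta_n\ne0,
  \qquad
  2m_{n+1}>\max\{p_n,q_n\},
  \qquad
  m_{n+1}>2|\eta_{n+1}|.
\end{equation}
\end{lemma}

\begin{proof}
The numbers $k_n:=3\cdot2^{n-2}\eta_n$ satisfy $k_2=k_3=1$ and $k_{n+2}=k_{n+1}-2k_n$. They are odd integers for $n\ge2$, so $\eta_n\ne0$. Next,
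\[
  (\eta_3,\eta_4,\eta_5,\eta_6)=\tfrac1{48}(8,-4,-6,-1),
\]
and the recurrence gives $|\eta_n|\le1/6$ for $n\ge3$. Its characteristic roots have modulus $2^{-1/2}$, so $\Sigma:=\sum_{n\ge7}|\eta_n|$ is finite. The identity $4\eta_{n+3}=-\eta_{n+1}-\eta_n$ gives
\[
  4\Sigma\le\bigl(\Sigma+\tfrac7{48}\bigr)+\bigl(\Sigma+\tfrac{11}{48}\bigr).
\]
Hence $\Sigma\le9/48$ and $\sum_{n\ge3}|\eta_n|\le7/12$. The nonincreasing sequences $p_n$ and $q_n$ have the common limit $1-\sum_{n\ge3}|\eta_n|$. Thus $m_n\ge5/12$, which proves the third assertion.

For $n=2,3,4$, the pairs $(p_n,q_n)$ are $(\frac23,1)$, $(\frac23,\frac56)$, and $(\frac23,\frac7{12})$. This verifies the second assertion for $n=2,3$. For $n\ge4$ we have $\max\{p_n,q_n\}\le\frac23<\frac56\le2m_{n+1}$.
\end{proof}

\begin{proposition}\label{prop:history}
Assume that $f_{111}\ne0$. Fix an integer $K\ge0$, a number $M>0$, and a compact set $J\subset(a,b)$. For every sufficiently small $x\in\Pi_M$ and every $\tau\in J$, there is a trajectory $x^{(-1)},\dots,x^{(K+1)}$ in $U$ with $x^{(K)}=x$ and $\tau_K=\tau$.
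\end{proposition}

\begin{proof}
Put $z^{(0)}:=x$, $\sigma_0:=\tau$, and $\eps:=|x_d|$. For $1\le n\le K+1$, we construct points $z^{(n)}$, tending to $0$ with $\eps$, and numbers $\sigma_n>0$ such that
\[
  G_{\sigma_n}(z^{(n)})=z^{(n-1)},
  \qquad
  T(z^{(n)},z^{(n-1)})=\sigma_{n-1}.
\]
Then $z^{(K+1)},\dots,z^{(0)},G_\tau(x)$ is the required trajectory.

Each point is chosen on a branch of Lemma~\ref{lem:branch}, with $|t|$ equal to $u$ times a power of $\eps$. The parameter $u$ ranges over a compact interval of $(0,\infty)$ that is fixed before $\eps\to0$. All estimates are uniform in $x$ and $\tau$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants for small $\eps$. When $u$ is displayed in such a relation, these constants do not depend on its interval.

\emph{The first predecessor.} Use branch $1$ at $x$, with $f_{111}t<0$ and $|t|=u\eps$. By \eqref{eq:predecessor},
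\[
  \sigma=a+O(\eps),\qquad s_d=-\frac b{b-a}x_d+O(\eps^2),
  \qquad s_l=O(\eps^2)\quad(1<l<d).
\]
By \eqref{eq:T-first}, $T>\max J$ for a small fixed $u$, and $T<\min J$ for a large one. An intermediate value gives $z^{(1)}$. By \eqref{eq:branch-y},
\[
  |z^{(1)}_1|\asymp|z^{(1)}_d|\asymp\eps,
  \qquad f_{111}z^{(1)}_1<0,
  \qquad \sigma_1=a+O(\eps),
\]
and the other coordinates of $z^{(1)}$ are $O(\eps^2)$.

\emph{The second predecessor.} Use branch $1$ at $z^{(1)}$, with $f_{111}t<0$ and $|t|=u\eps^{2/3}$. Now $N(y)=O(\eps^{4/3})$. Thus $s_d=-\frac b{b-a}z^{(1)}_d(1+o(1))$ and $s_l=O(\eps^{4/3})$ for $1<l<d$. Formula \eqref{eq:T-second} gives
\[
  T-\sigma_1=(T_0(s)-a)-\tfrac12|f_{111}|u\eps^{2/3}+O(\eps),
  \qquad
  T_0(s)-a\asymp u^{-2}\eps^{2/3}.
\]
This is positive for a small fixed $u$ and negative for a large one. A zero gives $z^{(2)}$. Since $t$ and $z^{(1)}_1$ have the same sign, \eqref{eq:predecessor} gives $\sigma_2-a\asymp\eps^{1/3}$. We have therefore proved the case $n=2$ of
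\begin{equation}\label{eq:induction}
\begin{gathered}
  |z^{(n)}_1|\asymp\eps^{p_n},\qquad
  |z^{(n)}_d|\asymp\eps^{q_n},\qquad
  z^{(n)}_l=O(\eps^{2m_n})\quad(1<l<d),\\
  \frac{\sigma_n-a}{b-\sigma_n}\asymp\eps^{2\eta_{n+1}}.
\end{gathered}
\end{equation}

\emph{The remaining predecessors.} Assume \eqref{eq:induction} for some $n\ge2$, and write $z:=z^{(n)}$. If $\eta_{n+2}>0$, use branch $j=1$ at $z$, with $|t|=u\eps^{p_{n+1}}$ and $tz_1>0$. If $\eta_{n+2}<0$, use branch $j=d$, with $|t|=u\eps^{q_{n+1}}$ and $tz_d<0$. In both cases $z_j/t\to0$. By \eqref{eq:exponents}, $\eps^{2m_{n+1}}$ is negligible compared with both $|z_1|$ and $|z_d|$. In particular, \eqref{eq:branch-domain} holds.

On the branch, $N(y)=O(\eps^{2m_{n+1}})$. Let $i$ be the element of $\{1,d\}$ other than $j$. Then \eqref{eq:predecessor} gives
\begin{equation}\label{eq:later}
  \sigma-\lambda_j=\frac{\lambda_jz_j}t(1+o(1)),
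  \qquad
  s_i=\frac{\lambda_iz_i}{\lambda_j-\lambda_i}(1+o(1)),
\end{equation}
and $s_l=O(\eps^{2m_{n+1}})$ for $1<l<d$. Hence $\widehat T:=T_0(s_1e_1+s_de_d)$ satisfies
\[
  \frac{\widehat T-a}{b-\widehat T}
  =\frac{\psi_ds_d^2}{\psi_1s_1^2}
  \asymp u^{\mp2}\eps^{2\eta_{n+1}},
\]
with the upper sign for $j=1$. By \eqref{eq:T-first} and \eqref{eq:exponents},
\[
  T-\widehat T=O(\eps^{m_{n+1}})=o(\eps^{2|\eta_{n+1}|}),
\]
so the same relation holds with $T$ in place of $\widehat T$. Comparison with \eqref{eq:induction} shows that $T-\sigma_n$ has opposite signs at a small and a large fixed value of $u$. A zero defines $z^{(n+1)}$ and $\sigma_{n+1}$. The sign of $t$ puts $\sigma_{n+1}$ in $(a,b)$, at distance $\asymp\eps^{2|\eta_{n+2}|}$ from $\lambda_j$ by \eqref{eq:later}. Together with \eqref{eq:branch-y}, this gives \eqref{eq:induction} for $n+1$.
\end{proof}

\begin{theorem}\label{thm:burnin}
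Let $f$ be smooth with simple Hessian spectrum as in \eqref{eq:setting}, and assume \eqref{eq:generic}. Fix either BB rule and any $K\ge0$. If a continuous function $V:U\to\R$ satisfies \eqref{eq:lyapunov} for every trajectory and all $k\ge K$, then $V=V(0)$ on nonempty open sets arbitrarily close to $0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:history}, for every $M$ and every compact $J\subset(a,b)$,
\begin{equation}\label{eq:parabolic-monotone}
  V(G_\tau(x))\le V(x)
  \qquad(\tau\in J,\ x\in\Pi_M\text{ small}).
\end{equation}

First take $\tau$ slightly larger than $b/2$, so that $|\mu_j|<\mu_d^2<1$ for $j<d$. For small $x\in\Pi_M$, the point $x^+:=G_\tau(x)$ satisfies
\[
  |x_j^+|\le(M|\mu_j|+C)x_d^2\quad(j<d),
  \qquad x_d^+=(\mu_d+O(\norm x))x_d,
\]
with $C$ independent of $M$. For large $M$, the contraction $G_\tau$ therefore preserves $\Pi_M$ near $0$. Iterating \eqref{eq:parabolic-monotone} gives
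\begin{equation}\label{eq:parabolic-min}
  V\ge V(0)\quad\text{on }\Pi_M\text{ near }0.
\end{equation}
This holds for every $M$, since the regions increase with $M$.

Now fix $\tau\in\cJ$ with $\tau<b/2$, and let $\mu_j$ and $\omega_j$ refer to this value. By \eqref{eq:curve}, $W_\tau\setminus\{0\}$ lies locally in some $\Pi_M$. Applying \eqref{eq:parabolic-monotone} along backward orbits gives $V\le V(0)$ on $W_\tau$ near $0$. Start at the point of $W_\tau$ with $x_d=\eps$, and apply $d$ steps with lengths $\alpha_1,\dots,\alpha_d$ near $1/\tau$. For small $\eps$, all resulting points lie in one fixed region $\Pi_{M'}$. By \eqref{eq:parabolic-monotone} and \eqref{eq:parabolic-min}, $V=V(0)$ at the final point.

It remains to show that these final points fill an open set. Use the coordinates
\[
  v:=x_d/\eps,\qquad u_j:=(x_j-\omega_jx_d^2)/\eps^2\quad(j<d).
\]
In them, a step of length $\alpha$ extends smoothly to $\eps=0$. By \eqref{eq:curve}, its limit is
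\[
  v^+=(1-\alpha b)v,
  \qquad
  u_j^+=(1-\alpha\lambda_j)u_j-\omega_jb^2\alpha(\alpha-1/\tau)v^2,
\]
and the starting point tends to $(u,v)=(0,1)$. At $\alpha_1=\dots=\alpha_d=1/\tau$, the final point of the limiting system has derivatives
\[
  \frac{\partial u_j}{\partial\alpha_k}
  =-\frac{\omega_jb^2}{\tau}\,\mu_j^{d-1}\Bigl(\frac{\mu_d^2}{\mu_j}\Bigr)^{k-1},
  \qquad
  \frac{\partial v}{\partial\alpha_k}=-b\mu_d^{d-1}.
\]
Up to nonzero row factors, this is a Vandermonde matrix with nodes $\mu_d^2/\mu_1,\dots,\mu_d^2/\mu_{d-1},1$. The nodes are distinct because the $\mu_j$ are distinct and $\mu_d^2>|\mu_j|$. The Jacobian is thus nonsingular for all small $\eps$, and the inverse function theorem completes the proof.
\end{proof}

\section{Four two-dimensional objectives}\label{sec:examples}

Let $f^{\circ}(x):=\frac12(x_1^2+10x_2^2)$ be the quadratic used as an example in \cite{YY}. Table~\ref{tab:examples} lists four analytic objectives with the same Hessian at $0$.

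\begin{table}[htbp]
\centering
\caption{Local Lyapunov functions for perturbations of one quadratic, under either BB rule. In the last row, $w=x_1+x_2$ and $\nu\ne0$.}
\label{tab:examples}
\small
\begin{tabular}{@{}lll@{}}
\toprule
$f-f^{\circ}$ & Invariant lines & Lyapunov functions\\
\midrule
$x_1^3+x_2^3+x_1^2x_2^2$ & $x_1=0$ and $x_2=0$ & $\overline f$ is one\\
$x_1^2x_2$ & $x_1=0$ & $x_1^2$ is one, but $\overline f$ is not\\
$x_1x_2^2$ & $x_2=0$ & $\max\{x_1,0\}$ is one; none is nondegenerate\\
$\nu(w-\sin w)$ & none & all are constant near $0$\\
\bottomrule
\end{tabular}
\end{table}

The first two rows and the negative assertion in the third follow from Theorem~\ref{thm:classification} and Corollary~\ref{cor:endpoint}. For the remaining assertion in the third row, let $y$ be a predecessor of $x$ in a ball of radius $r$. Since $s$ is parallel to $g(y)=(y_1+y_2^2,(10+2y_1)y_2)$, we have $y_2s_1=s_2g_1(y)/(10+2y_1)$. Hence
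\[
  s^{\mathsf T}(A-\Id)s=(4y_2-2s_2)s_1s_2+(9+2y_1-s_1)s_2^2=(9+O(r))s_2^2\ge0.
\]
The BB2 quotient is at least the BB1 quotient, so $\tau:=T(y,x)\ge1$ for both rules. The next first coordinate therefore satisfies
\[
  (1-1/\tau)x_1-x_2^2/\tau\le\max\{x_1,0\}.
\]
This example shows that ``nondegenerate'' cannot be replaced by ``nonconstant near $0$'' in Theorem~\ref{thm:classification}.

In the last row, all third derivatives at $0$ equal $\nu$, so Theorems~\ref{thm:constant} and~\ref{thm:burnin} apply. The Hessian differs from $\diag(1,10)$ by at most $2|\nu|$ in norm on the whole plane. Thus an arbitrarily small analytic perturbation, which preserves global strong convexity, forces every Lyapunov function to be constant near the minimizer. With $w=x_1+\dots+x_d$, the same construction works for every $H$ in \eqref{eq:setting} with $b>2a$.

\section{Conclusion and limitations}

For analytic objectives with simple Hessian spectrum, the endpoint function \eqref{eq:fbar} remains monotone precisely when its two hyperplanes remain invariant. If also $2a\notin\spec(H)$, then \eqref{eq:intro-criterion} decides whether any nondegenerate replacement exists. For smooth objectives, the generic behavior changes at condition number $2$. Below it the distance to the minimizer decreases, and above it every Lyapunov function is constant near the minimizer.

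These statements concern continuous functions of the current point that work for every warm-up length. They do not exclude functions of two consecutive iterates, or functions adapted to a single warm-up rule such as exact line search. Repeated eigenvalues are not treated. The classification leaves open the case $2a\in\spec(H)$ and the case of smooth nonanalytic objectives. When finitely many steps are discarded, we prove constancy only on open sets accumulating at the minimizer, and only under \eqref{eq:generic}.

\end{document}
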